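\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Vspace}{L^2(\mu,\Omega;\R^n)}
\newcommand{\Uad}{\mathcal{U}_{\rm ad}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\dY}{d_{\cY}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Long-run value for control problems with uncertainty]{Long-Run Value and Ergodic Hamilton-Jacobi-Bellman Equation for Stable Optimal Control Problems with Uncertainty}
\author{Claude}
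\date{Autonomous unpublished manuscript}

\begin{abstract}
We let the horizon tend to infinity in an optimal control problem where one open-loop control must serve for all values of a random parameter. The state belongs to $L^2$, and the reachable set is in general not relatively compact. We assume that the dynamics are autonomous and Lipschitz, that they leave a compact subset of $\R^n$ invariant and that, for almost every fixed parameter, each relaxed trajectory is Lyapunov stable in the mean. The last condition is automatic for nonexpansive and for bilinear models. For every running cost that is continuous in the control and in the joint law of state and parameter, we prove that the time-averaged and discounted value functions have a common limit, that one control is $\eps$-optimal for all large horizons, and that the limit is the critical value of the stationary Hamilton-Jacobi-Bellman equation in the proximal sense. No controllability or convexity is needed. The limit can differ from the one given by finite samples, however large. If the controller also learns from signals, we prove that the limit exists for Markov models with finitely many states, actions and signals under an arbitrary prior, and that it may fail to exist when the action set is only compact.
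\end{abstract}

\maketitle

\section{Introduction}

In an \emph{average} optimal control problem, also called a \emph{Riemann-Stieltjes} or \emph{ensemble} problem, the dynamics and the initial state depend on a parameter $\omega$ of which only the law $\mu$ is known. Aronna, Palladino and Sierra \cite{APS} made these problems accessible to dynamic programming by taking as state the whole profile $\omega\mapsto x(t,\omega)$, an element of $\Vspace$. They work on a bounded time interval, and their analysis rests on the compactness of the set of trajectories. Here we let the horizon tend to infinity, so that this compactness is lost. We ask whether the optimal cost per unit time converges, and whether it can be approached without knowing the horizon.

Our main contribution is a positive answer to both questions when each scenario, taken alone, is bounded and stable. For a horizon $T>0$ and an initial profile $\varphi$, we consider
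\begin{equation*}
(P)_{T,\varphi}\qquad
\begin{aligned}
&\inf_u\ J_T(\varphi,u):=\frac1T\int_0^T L\big(x(t,\cdot),u(t)\big)\,dt,\\
&\text{s.t. }
\begin{cases}
\dot x(t,\omega)=f(x(t,\omega),u(t),\omega), & \text{a.e. } t\ge0,\ \omega\in\Omega,\\
x(0,\omega)=\varphi(\omega), & \omega\in\Omega,\\
u(t)\in U, & \text{a.e. } t\ge0.
\end{cases}
\end{aligned}
\end{equation*}
The basic example of a running cost is the \emph{average cost}
\begin{equation}\label{avcost}
L(\varphi,u)=\int_\Omega \ell(\varphi(\omega),u,\omega)\,d\mu(\omega),\qquad \ell \text{ continuous},
\end{equation}
for which $(P)_{T,\varphi}$ takes the Mayer form of \cite{APS} once a state variable is added. We allow any $L$ that depends continuously on $u$ and on the law of $(\varphi(\omega),\omega)$. This includes the variance, the conditional value at risk of a continuous output, and the distance from the mean state to a target.

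On a fixed horizon, much is known about such problems. We refer to \cite{Ross,Zuazua} for the models, \cite{BK} for necessary conditions, \cite{SS} for risk-averse costs, \cite{AMS,MM} for approximation by sampling and \cite{MP} for the link with reinforcement learning. The large-time results that we know of for a continuum of parameters, such as \cite{BCJ,HLZ}, concern linear-quadratic problems.

The \emph{value function} of $(P)_{T,\varphi}$ and its discounted counterpart are
\[
V_T(\varphi):=\inf_u J_T(\varphi,u),\qquad
V^\rho(\varphi):=\inf_u\ \rho\int_0^\infty e^{-\rho t}L\big(x(t,\cdot),u(t)\big)\,dt .
\]
The associated \emph{ergodic} Hamilton-Jacobi-Bellman (HJB) equation is
\begin{equation}\label{HJB}
c-H\big(\varphi,W_\varphi(\varphi)\big)=0,
\end{equation}
where $c\in\R$ and
\[
H(\varphi,p):=\min_{u\in U}\big\{\langle p,f(\varphi(\cdot),u,\cdot)\rangle+L(\varphi,u)\big\}.
\]
Suppose that $f$ is continuous and Lipschitz in $x$, that a compact set $X\subset\R^n$ is invariant and that, for almost every fixed $\omega$, each relaxed trajectory is Lyapunov stable in the mean. These are the hypotheses {\bf (H)} and {\bf (S)} below. For every profile $\varphi$ with values in $X$, we prove the following in Theorems \ref{main} and \ref{critical}.
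\begin{itemize}
\item The limits of $V_T(\varphi)$ as $T\to\infty$ and of $V^\rho(\varphi)$ as $\rho\to0^+$ exist and have a common value $\lambda(\varphi)$.
\item For every $\eps>0$, a single control is $\eps$-optimal for all large horizons. In the usual terminology, $\lambda(\varphi)$ is a \emph{uniform value}.
\item The number $\lambda(\varphi)$ separates the constants $c$ for which \eqref{HJB} has a proximal subsolution finite at $\varphi$ from those for which it has a proximal supersolution finite at $\varphi$, in the sense of Definition \ref{proxsol}.
\end{itemize}
Stability is not required with respect to $\omega$, and it need not be uniform in the parameter, the state or the control. It follows from the invariance of $X$ whenever $f$ is affine in $x$. Hence the results cover uncertain Bloch equations \cite{BCR,LK}, finite-level quantum systems and the Kolmogorov equations of finite Markov chains, with no controllability assumption.

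For a finite-dimensional state, the existence of the limit is classical under controllability or dissipativity conditions \cite{Arisawa,AG}, and it can fail for a smooth uncontrolled flow in the plane \cite{Takens}. The closest result to ours is due to Quincampoix and Renault \cite{QR}, who obtained a uniform value for nonexpansive systems with bounded trajectories; see \cite{CQ} for the related HJB theory. Their theorem covers Euclidean nonexpansive dynamics when $\mu$ has finite support. Their condition also allows two trajectories to use different controls, so for a single system it is not contained in {\bf (S)}. Their approach comes from Renault's theorem \cite{Renault}, in which the state space is precompact for a metric that makes the value functions equicontinuous. Compactness also matters in the recent results on Wasserstein spaces of \cite{BZ}, where convergence is shown to fail in an example with a noncompact state space.

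For a continuum of parameters, compactness and stability hold in different topologies. Consider $\dot x=i\omega ux$ on the unit circle. For the $L^2$ norm the flow is isometric, but the reachable profiles $e^{is\omega}$, $s\in\R$, do not form a relatively compact set. Seen as Young measures they do, but then the flow is unstable, because a finely oscillating profile can refocus after a long time. This is the spin echo. Example \ref{spin} shows that no other metric satisfies Renault's criterion, and that finite samples give a wrong limit.

We work with Young measures and prove that echoes are negligible where it matters. At almost every point of every stationary regime, a perturbation that is small in the weak sense stays small on average over every time interval $[0,T]$ (Theorem \ref{stab}). The proof applies Birkhoff's theorem to \emph{pairs} of scenarios, in the spirit of Wiener's lemma on Fourier coefficients of measures. The resulting semi-continuity of the long-run cost replaces equicontinuity. The use of invariant measures and of Birkhoff's theorem to study limit values is borrowed from \cite{BQR,RV,VZ}, where equicontinuity is available.

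The same scheme of proof applies to a controller who learns the parameter from signals. Rosenberg, Solan and Vieille \cite{RSV} proved that a finite, partially observed Markov decision process with known data has a uniform value. Chatterjee, Saona and Ziliotto \cite{CSZ} showed that finite memory is enough to approach it. Theorem \ref{learning} extends both statements to unknown transition, observation and cost data under an arbitrary prior, which includes the Bayes-adaptive models of \cite{RPCK}. The sets of states, actions and signals are finite there. With a compact action set the limit may not exist (Example \ref{wear}), in contrast with the case of known data \cite{Renault}.

We proceed as follows. Section \ref{sec.dpp} extends the problem and the Dynamic Programming Principle to Young measures. Section \ref{sec.value} establishes the stability of stationary regimes and the existence of the long-run value. Section \ref{sec.hjb} treats equation \eqref{HJB}, and Section \ref{sec.obs} treats problems with observations. Two appendices contain a relaxation argument and three standard facts.

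\subsection{Notation, standing assumptions and definitions}

We denote by {\bf (H)} the following four conditions.
\begin{itemize}
\item[(i)] $(\Omega,d_\Omega)$ is a compact metric space and $\mu$ is a Borel probability measure on it.
\item[(ii)] $U\subset\R^m$ is nonempty and compact. The set of measurable functions $u:[0,\infty)\to U$ is denoted by $\Uad$.
\item[(iii)] $f:\R^n\times U\times\Omega\to\R^n$ is continuous, and $k$-Lipschitz in $x$. There is a nonempty compact set $X\subset\R^n$ such that every solution of $\dot x=f(x,u(t),\omega)$ that starts in $X$ remains in $X$, for all $u\in\Uad$ and $\omega\in\Omega$.
\item[(iv)] $L:\cY\times U\to[-1,1]$ is continuous, where $\cY$ is the space defined next.
\end{itemize}
The bound in (iv) is a normalization. In \eqref{avcost} we take $|\ell|\le1$ as well.

Let $Z:=X\times\Omega$, with the distance $|z-z'|:=|x-x'|+d_\Omega(\omega,\omega')$. The space $\cY$ of \emph{Young measures} consists of the Borel probability measures on $Z$ whose second marginal is $\mu$. It is compact for the weak topology. The \emph{profiles} are the elements of the closed set
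\[
\cX:=\{\varphi\in\Vspace:\ \varphi(\omega)\in X \text{ for $\mu$-a.e. }\omega\},
\]
and we identify $\varphi\in\cX$ with the law of $(\varphi(\omega),\omega)$, which belongs to $\cY$. The scalar product and norm of $\Vspace$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.

Fix $1$-Lipschitz functions $h_i:Z\to[-1,1]$, $i\ge1$, whose span is dense in $C(Z)$, and set $\kappa(z,z'):=\sum_i2^{-i}h_i(z)h_i(z')$. The topology of $\cY$ is induced by the metric $\dY$ given by
\begin{equation}\label{metric}
\dY(\nu,\nu')^2:=\sum_{i\ge1}2^{-i}\Big(\int h_i\,d(\nu'-\nu)\Big)^2=\iint\kappa\,d(\nu'-\nu)^{\otimes2}.
\end{equation}
The kernel $\kappa$ is bounded by $1$ and is $1$-Lipschitz in each variable. For profiles we have $\dY(\varphi,\psi)\le\|\varphi-\psi\|$.

A \emph{relaxed control} is a measurable function of time whose values are probability measures on $U$. It acts by averaging $f$ and $L$ over $U$. The relaxed controls on $[0,1]$ form a compact metric space $(A,d_A)$; see Theorem \ref{relaxed}. A relaxed control on $[0,\infty)$ is identified with the sequence $\ba=(a_0,a_1,\dots)\in\cA:=A^{\mathbb N}$ of its restrictions to the intervals $[j,j+1]$. Thus $\Uad\subset\cA$. We write $\tau_t\ba:=\ba(t+\cdot)$ for the time shift. The flow $\Phi^\ba_t:Z\to Z$ is defined by $\Phi_t^\ba(x,\omega):=(y(t),\omega)$, where $y$ is the trajectory with parameter $\omega$, control $\ba$ and initial point $x$. It acts on $\cY$ by push-forward, and we write $\Phi^\ba_t\nu$ for the image of $\nu$.

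Our stability hypothesis is the following.
\begin{itemize}
\item[{\bf (S)}] For $\mu$-a.e. $\omega$, for every $x\in X$ and every $\ba\in\cA$,
\[
\lim_{X\ni y\to x}\ \sup_{T\ge1}\ \frac1T\int_0^T\big|\Phi_t^\ba(y,\omega)-\Phi_t^\ba(x,\omega)\big|\,dt=0 .
\]
\end{itemize}

\begin{remark}\label{suff}
Condition {\bf (S)} holds if, for a.e. $\omega$, the flows of all ordinary controls are nonexpansive on $X$ for some norm, which may depend on $\omega$. Indeed, relaxed flows are limits of ordinary ones. This is the case when $\langle f(x,u,\omega)-f(y,u,\omega),x-y\rangle\le0$ on $X$. Under {\bf (H)} it is also the case whenever $f$ is affine in $x$. The flows are then affine and their linear parts map $X-X$ into itself. They are therefore nonexpansive for the norm on the span of $X-X$ whose unit ball is the convex hull of $X-X$.
\end{remark}

\section{Dynamic Programming on Young Measures}\label{sec.dpp}

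In this section the problem is extended to the compact space $\cY\times\cA$, and we introduce the candidate for the limit. For $\nu\in\cY$, $\ba\in\cA$ and $T>0$, set
\[
J_T(\nu,\ba):=\frac1T\int_0^T\!\!\int_U L(\Phi^\ba_t\nu,v)\,\ba(t)(dv)\,dt,
\]
\[
V_T(\nu):=\inf_{\ba\in\cA}J_T(\nu,\ba),\qquad
\lambda(\nu):=\inf_{\ba\in\cA}\ \limsup_{T\to\infty}J_T(\nu,\ba).
\]
The products $TJ_T$ and $TV_T$ are understood to vanish at $T=0$. For the average cost \eqref{avcost} we have $J_T(\nu,\ba)=\int I_T(z,\ba)\,d\nu(z)$, where $I_T(z,\ba)$ is the mean of $\ell$ over $[0,T]$ along the single trajectory issued from $z$.

\begin{lemma}\label{basic}
Let {\bf (H)} hold.
\begin{itemize}
\item[1)] $J_T$ is continuous on $\cY\times\cA$ and $V_T$ is continuous on $\cY$. On $\cX$, the function $V_T$ is the value function of $(P)_{T,\varphi}$.
\item[2)] $|J_T-J_{\lfloor T\rfloor}|\le2/T$ for $T\ge1$.
\item[3)] For every $\eps>0$ there is $C_\eps$ such that
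\[
|J_1(\nu,\ba)-J_1(\nu',\bb)|\le\eps+C_\eps\big(\dY(\nu,\nu')+d_A(a_0,b_0)\big).
\]
\item[4)] If {\bf (S)} holds and
\[
D_\ba(z,z'):=\sup_{N\ge1}\frac1N\sum_{j=0}^{N-1}|\Phi_j^\ba z-\Phi_j^\ba z'|,
\]
then, for $\mu$-a.e. $\omega$ and all $x\in X$, $\ba\in\cA$, we have $D_\ba((y,\omega),(x,\omega))\to0$ as $y\to x$ in $X$.
\end{itemize}
For the average cost, 2) and 3) also hold for $I_T$, with $|z-z'|$ in place of $\dY(\nu,\nu')$.
\end{lemma}

\begin{proof}
Item 1) follows from Theorem \ref{relaxed} and the compactness of $\cA$, and 2) follows from $|L|\le1$. Item 3) holds because $J_1$ is a bounded, uniformly continuous function of $(\nu,a_0)$. The same reasons apply to $I_T$. For 4), Gr\"onwall's Lemma gives $|\Phi_j^\ba z-\Phi_j^\ba z'|\le e^k|\Phi_t^\ba z-\Phi_t^\ba z'|$ when $t\in[j,j+1]$ and $z,z'$ have the same parameter.
\end{proof}

In view of 2), limits in $T$ can be computed along the integers, and we do so without further mention.

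\begin{proposition}[Dynamic Programming Principle]\label{DPP}
Let {\bf (H)} hold. For all $\nu\in\cY$, $\ba\in\cA$ and $t,T\ge0$,
\begin{gather}
(t+T)J_{t+T}(\nu,\ba)=tJ_t(\nu,\ba)+TJ_T(\Phi_t^\ba\nu,\tau_t\ba),\label{dpp1}\\
(t+T)V_{t+T}(\nu)\le tJ_t(\nu,\ba)+TV_T(\Phi_t^\ba\nu),\label{dpp2}\\
\lambda(\nu)\le\lambda(\Phi_t^\ba\nu).\label{dpp3}
\end{gather}
\end{proposition}

\begin{proof}
Splitting the time integral at $t$ gives \eqref{dpp1}. Keep $\ba$ fixed on $[0,t]$ and minimize over its continuation to get \eqref{dpp2}. For \eqref{dpp3}, divide by $t+T$ and take the upper limit as $T\to\infty$ before minimizing.
\end{proof}

Thanks to stability, relaxed controls can be approximated on the whole half-line. This is why no convexity assumption is needed.

\begin{proposition}\label{relax}
Let {\bf (H)} and {\bf (S)} hold, and let $\nu\in\cY$, $\ba\in\cA$, $\eps>0$. There is $u\in\Uad$ such that
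\[
\sup_{N\ge1}|J_N(\nu,u)-J_N(\nu,\ba)|\le\eps .
\]
For the average cost one can also have $\int\sup_N|I_N(z,u)-I_N(z,\ba)|\,d\nu(z)\le\eps$.
\end{proposition}

\begin{proof}
This is proved in Appendix \ref{app.relax}.
\end{proof}

\section{Existence of the Long-Run Value}\label{sec.value}

The inequality $\limsup_TV_T\le\lambda$ is immediate. The difficulty is to show that knowing a large horizon in advance gives no advantage. From optimal trajectories of increasing length we extract a stationary regime, and we show that its cost can be sustained forever from states that are only weakly close to it.

\subsection{Stability of stationary regimes}

Consider the continuous map
\[
\Theta:\cY\times\cA\to\cY\times\cA,\qquad\Theta(\nu,\ba):=(\Phi_1^\ba\nu,\tau_1\ba).
\]
By \eqref{dpp1} we have $J_N=\frac1N\sum_{j<N}J_1\circ\Theta^j$.

\begin{definition}
A \emph{stationary regime} is a $\Theta$-invariant Borel probability measure on $\cY\times\cA$.
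\end{definition}

Let $N_i\to\infty$ and $(\nu^i,\ba^i)\in\cY\times\cA$. The occupation measures
\begin{equation}\label{occ}
\Pi_i:=\frac1{N_i}\sum_{j=0}^{N_i-1}\delta_{\Theta^j(\nu^i,\ba^i)}
\end{equation}
have a weakly convergent subsequence. Its limit is a stationary regime, because $|\int(G\circ\Theta-G)\,d\Pi_i|\le2\max|G|/N_i$ for every continuous $G$.

\begin{theorem}[Stability of stationary regimes]\label{stab}
Let {\bf (H)} and {\bf (S)} hold and let $\Pi$ be a stationary regime. For $\Pi$-a.e. $(\nu,\ba)$,
\begin{equation}\label{meanstab}
\lim_{\cY\ni\nu'\to\nu}\ \sup_{N\ge1}\ \frac1N\sum_{j=0}^{N-1}\dY(\Phi_j^\ba\nu,\Phi_j^\ba\nu')^2=0 .
\end{equation}
\end{theorem}

\begin{proof}
Define a probability measure on $Z\times Z\times\cA$ by
\[
Q:=\int\nu\otimes\nu\otimes\delta_\ba\ d\Pi(\nu,\ba).
\]
It is invariant under $\Theta_2(z,z',\ba):=(\Phi_1^\ba z,\Phi_1^\ba z',\tau_1\ba)$. Indeed, if $G$ is bounded and Borel and $\widetilde G(\nu,\ba):=\iint G(\cdot,\cdot,\ba)\,d\nu^{\otimes2}$, then
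\[
\int G\circ\Theta_2\,dQ=\int\widetilde G\circ\Theta\,d\Pi=\int\widetilde G\,d\Pi=\int G\,dQ .
\]
By Birkhoff's theorem, the continuous functions
\[
K_N(z,z',\ba):=\frac1N\sum_{j=0}^{N-1}\kappa(\Phi_j^\ba z,\Phi_j^\ba z')
\]
converge $Q$-a.e. Hence, for $\Pi$-a.e. $(\nu,\ba)$, the sequence $K_N(\cdot,\cdot,\ba)$ converges $\nu\otimes\nu$-a.e. We fix such a pair and omit $\ba$ from $K_N$.

For $M\ge1$, consider the Borel function
\[
O_M(z,z'):=\sup_{N\ge M}|K_N(z,z')-K_M(z,z')|\in[0,2].
\]
Dominated convergence gives
\begin{equation}\label{OM}
\lim_{M\to\infty}\iint O_M\,d\nu^{\otimes2}=0 .
\end{equation}
Since $\kappa$ is $1$-Lipschitz in each variable,
\[
|O_M(z,z')-O_M(w,w')|\le2D_\ba(z,w)+2D_\ba(z',w').
\]
By Lemma \ref{basic}, 4), the function $O_M$ is therefore continuous in $(x,x')$ for $\mu\otimes\mu$-a.e. $(\omega,\omega')$. It need not be continuous in $(\omega,\omega')$. However, as $\nu'\to\nu$ in $\cY$, the probability measures $(\frac{\nu+\nu'}2)^{\otimes2}$ converge weakly to $\nu^{\otimes2}$, and all of them have the marginal $\mu\otimes\mu$ on $\Omega\times\Omega$. Lemma \ref{young} then yields
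\begin{equation}\label{OM2}
\lim_{\nu'\to\nu}\iint O_M\,d(\nu+\nu')^{\otimes2}=4\iint O_M\,d\nu^{\otimes2}.
\end{equation}

By \eqref{metric}, the average that appears in \eqref{meanstab} equals
\[
E_N(\nu'):=\iint K_N\,d(\nu'-\nu)^{\otimes2}.
\]
For fixed $N$ we have $E_N(\nu')\to0$ as $\nu'\to\nu$, since $K_N$ is continuous. For $N\ge M$,
\[
E_N(\nu')\le E_M(\nu')+\iint O_M\,d(\nu+\nu')^{\otimes2}.
\]
Together with \eqref{OM2}, these two facts give, for every $M$,
\[
\limsup_{\nu'\to\nu}\ \sup_{N\ge1}E_N(\nu')\le4\iint O_M\,d\nu^{\otimes2}.
\]
The conclusion follows from \eqref{OM}.
\end{proof}

\subsection{Convergence of the value functions}

The next lemma turns an inequality on stationary regimes into a lower bound for all long horizons. For continuous $w$, conditions of this type appear in the formulas of \cite{BQR,RV}. We denote by $w^*$ the upper semi-continuous envelope of $w$ on $\cY$.

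\begin{lemma}\label{criterion}
Let {\bf (H)} hold. Let $w:\cY\to[-1,1]$ satisfy $w(\nu)\le w(\Phi_1^\ba\nu)$ for all $\nu$ and $\ba$, and suppose that
\begin{equation}\label{crit}
\int w^*(\nu)\,d\Pi(\nu,\ba)\le\int J_1\,d\Pi\qquad\text{for every stationary regime }\Pi .
\end{equation}
Then $\limsup_{N\to\infty}\sup_{\nu\in\cY}\big(w(\nu)-V_N(\nu)\big)\le0$.
\end{lemma}

\begin{proof}
Otherwise there are $\eps>0$, $N_i\to\infty$ and $(\nu^i,\ba^i)$ with $w(\nu^i)-J_{N_i}(\nu^i,\ba^i)\ge\eps$. We may assume that the measures \eqref{occ} converge to a stationary regime $\Pi$. Since $w(\nu^i)\le w^*(\Phi_j^{\ba^i}\nu^i)$ for all $j$, we have $\int(w^*-J_1)\,d\Pi_i\ge\eps$. The integrand is bounded and upper semi-continuous, so $\int(w^*-J_1)\,d\Pi\ge\eps$. This contradicts \eqref{crit}.
\end{proof}

Let $\mathcal R(\varphi)$ be the closure in $\cY$ of the reachable set $\{\Phi_t^\ba\varphi:\ t\ge0,\ \ba\in\cA\}$.

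\begin{theorem}[Existence of the long-run value]\label{main}
Let {\bf (H)} and {\bf (S)} hold. Then
\begin{equation}\label{onesided}
\eps_T:=\sup_{\nu\in\cY}\big(\lambda(\nu)-V_T(\nu)\big)^+\longrightarrow0\qquad\text{as }T\to\infty,
\end{equation}
and the following statements are true for every $\varphi\in\cX$.
\begin{itemize}
\item[i)] $\displaystyle\lim_{T\to\infty}V_T(\varphi)=\lim_{\rho\to0^+}V^\rho(\varphi)=\lambda(\varphi)$.
\item[ii)] For every $\eps>0$ there are $u\in\Uad$ and $T_0$ such that
\[
J_T(\varphi,u)\le V_T(\varphi)+\eps\qquad\text{for all }T\ge T_0 .
\]
\item[iii)] $\lambda(\varphi)$ is the minimum of $\int J_1\,d\Pi$ over the stationary regimes $\Pi$ supported in $\mathcal R(\varphi)\times\cA$.
\item[iv)] For the average cost \eqref{avcost}, the time average can be taken scenario by scenario:
\[
\lambda(\varphi)=\inf_{u\in\Uad}\int_\Omega\Big(\limsup_{T\to\infty}\frac1T\int_0^T\ell(x(t,\omega),u(t),\omega)\,dt\Big)\,d\mu(\omega).
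\]
\end{itemize}
\end{theorem}

\begin{proof}
We apply Lemma \ref{criterion} to $w=\lambda$, which is monotone along trajectories by \eqref{dpp3}. Let $\Pi$ be a stationary regime. By Birkhoff's theorem, $\bar J:=\lim_NJ_N$ exists $\Pi$-a.e. and $\int\bar J\,d\Pi=\int J_1\,d\Pi$. Take a point $(\nu,\ba)$ where this limit exists and \eqref{meanstab} holds. Lemma \ref{basic}, 3) and the Cauchy-Schwarz inequality give, for all $\nu'\in\cY$ and $\eps>0$,
\begin{align*}
\lambda(\nu')&\le\limsup_{N\to\infty}J_N(\nu',\ba)\\
&\le\bar J(\nu,\ba)+\eps+C_\eps\Big(\sup_{N\ge1}\frac1N\sum_{j<N}\dY(\Phi_j^\ba\nu,\Phi_j^\ba\nu')^2\Big)^{1/2}.
\end{align*}
Letting $\nu'\to\nu$ and then $\eps\to0$, we find $\lambda^*(\nu)\le\bar J(\nu,\ba)$. By Theorem \ref{stab} this holds $\Pi$-a.e., and integration gives \eqref{crit}. This proves \eqref{onesided}.

\smallskip
\noindent\emph{Proof of i) and ii).} Since $\limsup_TV_T(\varphi)\le\lambda(\varphi)$, \eqref{onesided} gives $V_T(\varphi)\to\lambda(\varphi)$. By the definition of $\lambda$ and Proposition \ref{relax}, there is $u\in\Uad$ with $\limsup_TJ_T(\varphi,u)\le\lambda(\varphi)+\eps/2$. This proves ii). Next, an integration by parts shows that the discounted cost of any $v\in\Uad$ equals
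\[
\int_0^\infty J_T(\varphi,v)\,\rho^2Te^{-\rho T}\,dT .
\]
The weight $\rho^2Te^{-\rho T}$ is a probability density whose mass on bounded intervals tends to $0$ with $\rho$. The bound $J_T(\varphi,v)\ge V_T(\varphi)$ therefore gives $\liminf_\rho V^\rho(\varphi)\ge\lambda(\varphi)$. The choice $v=u$ gives $\limsup_\rho V^\rho(\varphi)\le\lambda(\varphi)+\eps/2$.

\smallskip
\noindent\emph{Proof of iii).} By \eqref{dpp3} and \eqref{onesided}, we have $V_N\ge\lambda(\varphi)-\eps_N$ on the reachable set. This extends to $\mathcal R(\varphi)$, since $V_N$ is continuous. If $\Pi$ is stationary and supported in $\mathcal R(\varphi)\times\cA$, then
\[
\int J_1\,d\Pi=\int J_N\,d\Pi\ge\lambda(\varphi)-\eps_N\qquad\text{for all }N .
\]
Conversely, take in \eqref{occ} $\nu^i=\varphi$ and a control $\ba^i$ that is optimal for the horizon $N_i$. By i), any limit $\Pi$ satisfies $\int J_1\,d\Pi=\lambda(\varphi)$, and it has the required support.

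\smallskip
\noindent\emph{Proof of iv).} Set $\bar I:=\limsup_NI_N$ and $w(\nu):=\inf_{\ba}\int\bar I(z,\ba)\,d\nu(z)$. By Fatou's Lemma, $w\ge\lambda$. Since $\bar I(z,\ba)=\bar I(\Phi_1^\ba z,\tau_1\ba)$, the function $w$ is monotone along trajectories. Lemma \ref{basic} gives $|\bar I(z,\ba)-\bar I(z',\ba)|\le\eps+C_\eps D_\ba(z,z')$, so the Borel function $\bar I(\cdot,\ba)$ is continuous in $x$ for a.e. $\omega$. By Lemma \ref{young}, $w$ is an infimum of continuous functions, and thus $w^*=w$.

If $\Pi$ is stationary, the measure $\int\nu\otimes\delta_\ba\,d\Pi$ is invariant under $(z,\ba)\mapsto(\Phi^\ba_1z,\tau_1\ba)$, as in the proof of Theorem \ref{stab}. Birkhoff's theorem gives
\[
\int w\,d\Pi\le\iint\bar I\,d\nu\,d\Pi=\iint I_1\,d\nu\,d\Pi=\int J_1\,d\Pi .
\]
By Lemma \ref{criterion} and i), $w(\varphi)\le\lambda(\varphi)$. Finally, Proposition \ref{relax} allows us to restrict the infimum defining $w(\varphi)$ to $\Uad$.
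\end{proof}

\begin{remark}\label{discrete}
The proof that $V_N\to\lambda$ uses only the compactness of $X$, $\Omega$ and $A$, the continuity of $\Phi_1$ and $J_1$, and property 4) of Lemma \ref{basic}. It therefore applies to every discrete-time system with these properties.
\end{remark}

\subsection{Comparison with finite samples}

Fix a Borel representative of $\varphi\in\cX$ with values in $X$, and let $\omega_1,\omega_2,\dots$ be independent with law $\mu$. Almost surely, {\bf (S)} holds for the empirical measure of $\omega_1,\dots,\omega_M$. We denote by $\lambda_M(\varphi)$ the long-run value for this measure and the initial states $\varphi(\omega_i)$.

\begin{corollary}\label{sampling}
Let {\bf (H)} and {\bf (S)} hold and let $L$ be the average cost \eqref{avcost}. Almost surely,
\[
\inf_{\psi\in\cX}\lambda(\psi)\le\liminf_{M\to\infty}\lambda_M(\varphi)\le\limsup_{M\to\infty}\lambda_M(\varphi)\le\lambda(\varphi).
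\]
In particular, sampling is consistent if $\lambda$ is constant on $\cX$.
\end{corollary}

\begin{proof}
For every $u\in\Uad$ we have $\lambda_M(\varphi)\le\frac1M\sum_i\bar I((\varphi(\omega_i),\omega_i),u)$. The upper bound follows from the law of large numbers, applied along a minimizing sequence in Theorem \ref{main}, iv).

For the lower bound, set $g_N(\omega,\ba):=\min_{x\in X}I_N((x,\omega),\ba)$. Cutting time into blocks of length $N$ shows that $\lambda_M(\varphi)\ge\min_\ba\frac1M\sum_ig_N(\omega_i,\ba)$. The function $g_N$ is continuous on the compact space $\Omega\times\cA$, so the right-hand side tends almost surely to $\min_\ba\int g_N(\omega,\ba)\,d\mu$. For each $\ba$, a measurable choice of minimizers gives $\psi\in\cX$ with
\[
\int g_N(\omega,\ba)\,d\mu=J_N(\psi,\ba)\ge\lambda(\psi)-\eps_N .
\]
It remains to let $N\to\infty$.
\end{proof}

\begin{example}\label{spin}
Let $\mu$ be uniform on $\Omega=[-1,1]$, let $U=[-1,1]$, and let $X$ be the unit circle of $\mathbb C$. Take $f(x,u,\omega)=i\omega ux$ and $\ell=\operatorname{Re}x$. Hypotheses {\bf (H)} and {\bf (S)} hold. The profiles reachable from $\varphi_0\equiv1$ are $\varphi_s(\omega)=e^{is\omega}$, $s\in\R$, and their cost is $(\sin s)/s$. Hence
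\[
\lambda(\varphi_s)=\min_{r\in\R}\frac{\sin r}{r}\in\Big(-\frac1\pi,0\Big)\qquad\text{for all }s .
\]

(a) \emph{Sampling can give a wrong limit.} Almost surely $\omega_1,\dots,\omega_M$ are rationally independent. By Kronecker's theorem, all the points $e^{is\omega_i}$ can be brought close to $-1$ and kept there. Thus $\lambda_M(\varphi_0)=-1$ for every $M$.

(b) \emph{The uniformity in \eqref{onesided} is only one-sided.} For fixed $T$ we have $V_T(\varphi_s)\to0$ as $s\to\infty$. So $V_T$ does not converge uniformly on the reachable set, and the family $\{V_T\}$ is not totally bounded there for the supremum norm. Consequently, no precompact metric on this set makes the family uniformly equicontinuous.

(c) \emph{Continuity of $L$ for the $L^2$ norm would not be enough.} Restrict the controls to $U=\{1\}$. Since $\|\varphi_s-\varphi_t\|\ge c_0\min\{1,|s-t|\}$ for some $c_0>0$, the function $\varphi_t\mapsto\sin\log(1+t)$, $t\ge0$, extends to a bounded Lipschitz function on $L^2$. Its time averages along the trajectory do not converge.
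\end{example}

\section{Proximal Analysis of the Ergodic HJB Equation}\label{sec.hjb}

We now characterize $\lambda$ through equation \eqref{HJB}, using proximal solutions as in \cite{APS}. Since $\lambda$ may depend on the initial profile, the sub- and supersolutions are allowed to take infinite values. We do not claim that \eqref{HJB} has a solution at the critical value itself.

Recall from \cite{CLSW} that $p\in\partial_PW(\psi)$ if $W(\psi)$ is finite and, for some $\sigma\ge0$ and all $\chi$ near $\psi$,
\[
W(\chi)\ge W(\psi)+\langle p,\chi-\psi\rangle-\sigma\|\chi-\psi\|^2 .
\]
One sets $\partial^PW:=-\partial_P(-W)$.

\begin{definition}\label{proxsol}
A \emph{proximal supersolution} of \eqref{HJB} is a lower semi-continuous function $W:\Vspace\to[0,+\infty]$, equal to $+\infty$ outside $\cX$, such that $H(\psi,p)\le c$ whenever $p\in\partial_PW(\psi)$.

A \emph{proximal subsolution} is an upper semi-continuous function $W:\Vspace\to[-\infty,0]$, equal to $-\infty$ outside $\cX$, such that $H(\psi,p)\ge c$ whenever $p\in\partial^PW(\psi)$.
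\end{definition}

Below, $M_f$ denotes the maximum of $|f|$ on $X\times U\times\Omega$.

\begin{proposition}[Comparison]\label{comparison}
Let {\bf (H)} hold. Let $W^+$ be a proximal supersolution for the constant $c^+$ and $W^-$ a proximal subsolution for the constant $c^-$. If both are finite at some $\varphi\in\cX$, then $c^-\le c^+$.
\end{proposition}

\begin{proof}
For $\eps>0$, consider the lower semi-continuous function
\[
G_\eps(\psi,\chi):=W^+(\psi)-W^-(\chi)+\frac{\|\psi-\chi\|^2}{2\eps}\ge0 .
\]
Its infimum $m_\eps$ is nonincreasing in $\eps$ and is at most $W^+(\varphi)-W^-(\varphi)$. Hence $m_\eps-m_{2\eps}\to0$ as $\eps\to0$. Theorem \ref{BP} provides $(\psi,\chi)\in\cX\times\cX$ with $G_\eps(\psi,\chi)\le m_\eps+\eps$, and $(\xi,\zeta)\in\partial_PG_\eps(\psi,\chi)$ of norm at most $\eps$. Then
\begin{equation}\label{penal}
\frac{\|\psi-\chi\|^2}{4\eps}=G_\eps(\psi,\chi)-G_{2\eps}(\psi,\chi)\le m_\eps+\eps-m_{2\eps}\longrightarrow0 .
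\end{equation}
Put $p:=(\chi-\psi)/\eps$. Freezing one variable at a time, we get $p+\xi\in\partial_PW^+(\psi)$ and $p-\zeta\in\partial^PW^-(\chi)$. Therefore
\begin{align*}
c^--c^+&\le H(\chi,p-\zeta)-H(\psi,p+\xi)\\
&\le k\frac{\|\psi-\chi\|^2}{\eps}+2M_f\eps+\max_{u\in U}|L(\chi,u)-L(\psi,u)| .
\end{align*}
The right-hand side tends to $0$ by \eqref{penal} and the uniform continuity of $L$.
\end{proof}

\begin{theorem}[The long-run value is the critical value]\label{critical}
Let {\bf (H)} and {\bf (S)} hold. For every $\varphi\in\cX$,
\begin{align*}
\lambda(\varphi)&=\inf\{c:\ \eqref{HJB}\text{ has a proximal supersolution that is finite at }\varphi\}\\
&=\sup\{c:\ \eqref{HJB}\text{ has a proximal subsolution that is finite at }\varphi\}.
\end{align*}
\end{theorem}

\begin{proof}
By Proposition \ref{comparison}, it suffices to construct a supersolution for each $c>\lambda(\varphi)$ and a subsolution for each $c<\lambda(\varphi)$, both finite at $\varphi$. For $\psi\in\cX$ and $\ba\in\cA$, write $x(t):=\Phi_t^\ba\psi\in\cX$. Then $\|x(t)-\psi\|\le M_ft$ and, for every $p$, as $t\to0^+$,
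\begin{multline}\label{expansion}
\langle p,x(t)-\psi\rangle+tJ_t(\psi,\ba)\\
=\int_0^t\!\!\int_U\big(\langle p,f(\psi(\cdot),v,\cdot)\rangle+L(\psi,v)\big)\,\ba(s)(dv)\,ds+o(t).
\end{multline}

Let $c>\lambda(\varphi)$. For $\psi\in\cX$ define
\[
W^+(\psi):=\min_{\ba\in\cA}\ \sup_{T\ge0}\ T\big(J_T(\psi,\ba)-c\big)\in[0,+\infty],
\]
and set $W^+=+\infty$ elsewhere. The supremum is lower semi-continuous in $(\psi,\ba)$ and $\cA$ is compact. So the minimum is attained and $W^+$ is lower semi-continuous. It is finite at $\varphi$ by the definition of $\lambda$. Let $p\in\partial_PW^+(\psi)$ and let $\ba$ be a minimizer at $\psi$. By \eqref{dpp1},
\[
W^+(\psi)\ge t\big(J_t(\psi,\ba)-c\big)+W^+(x(t)).
\]
The proximal inequality and \eqref{expansion} give $0\ge t(H(\psi,p)-c)+o(t)$. Hence $H(\psi,p)\le c$.

Now let $c<\lambda(\varphi)$. For $\psi\in\cX$ define
\[
W^-(\psi):=\inf_{T\ge0}\ T\big(V_T(\psi)-c\big)\in[-\infty,0],
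\]
and set $W^-=-\infty$ elsewhere. This function is upper semi-continuous. It is finite at $\varphi$ because $V_T(\varphi)>c$ for all large $T$, by Theorem \ref{main}. Let $p\in\partial^PW^-(\psi)$ and let $\ba$ be a constant control $v\in U$. By \eqref{dpp2},
\[
W^-(\psi)\le t\big(J_t(\psi,\ba)-c\big)+W^-(x(t)).
\]
The proximal inequality and \eqref{expansion} give $\langle p,f(\psi(\cdot),v,\cdot)\rangle+L(\psi,v)\ge c$. As $v$ is arbitrary, $H(\psi,p)\ge c$.
\end{proof}

\section{Problems with Observations}\label{sec.obs}

If the controller receives signals, the conditional law of $\omega$ changes with time and Lemma \ref{young} no longer applies. We show in this section that the long-run value still exists for finite Markov models, and that it can fail to exist otherwise. Hypotheses {\bf (H)} and {\bf (S)} are not used here.

Let $E$, $U$ and $S$ be finite sets of states, actions and signals, and let $(\Omega,\mu)$ be any probability space. The parameter $\omega$ and the initial state $e_0$ are drawn once, with a given joint law. At stage $j\ge0$ the controller chooses $u_j\in U$ and pays $\ell(e_j,u_j,\omega)\in[0,1]$. Then $(e_{j+1},s_{j+1})$ is drawn with probabilities $q(\cdot,\cdot\,|\,e_j,u_j,\omega)$. Both $\ell$ and $q$ are measurable in $\omega$, and only the signals are observed.

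A \emph{strategy} $\sigma$ gives $u_j$ as a function of $s_1,\dots,s_j$. Randomized strategies are mixtures of these and do not lower the values below. A strategy has \emph{finite memory} if it is produced by a finite automaton that reads the signals. For $z=(e,\omega)$, let $I_N(z,\sigma)$ be the expected mean cost of the first $N$ stages. If $\pi$ is the law of $(e_0,\omega)$, set
\[
V_N(\pi):=\min_\sigma\int I_N(z,\sigma)\,d\pi(z).
\]
When $\sigma$ has finite memory, the state and the memory form a finite Markov chain for each $\omega$. So $\bar I(z,\sigma):=\lim_NI_N(z,\sigma)$ exists, and we can define
\[
\Lambda(\pi):=\inf\Big\{\int\bar I(z,\sigma)\,d\pi(z):\ \sigma\text{ has finite memory}\Big\}.
\]

\begin{theorem}\label{learning}
Let $E$, $U$ and $S$ be finite. For every initial law $\pi$, we have $V_N(\pi)\to\Lambda(\pi)$ as $N\to\infty$. In particular, for every $\eps>0$ a single finite-memory strategy is $\eps$-optimal for all large horizons.
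\end{theorem}

Step 3 below follows an idea of \cite{VZ}, and Step 4 adapts the argument on supports of \cite{CSZ}. Two observations make them work for a continuum of models. First, $\Lambda$ is upper semi-continuous once the small transition probabilities are discarded. Second, the supports of all the models can be tracked at once with finite memory.

\begin{proof}
Clearly $\limsup_NV_N(\pi)\le\Lambda(\pi)$. We prove that $\Lambda(\pi)\le\liminf_NV_N(\pi)$.

\smallskip
\noindent\emph{Step 1: reduction and properties of $\Lambda$.} We identify $\omega$ with the finite list of the values of $q$ and $\ell$. Let $\Omega_\eta$ be the compact set of such lists in which all the values of $q$ lie in $\{0\}\cup[\eta,1]$. Conditioning $\pi$ on $\Omega_\eta$ changes $V_N$ and $\Lambda$ by at most $1-\mu(\Omega_\eta)$, which tends to $0$ with $\eta$. So we may assume that $\Omega=\Omega_\eta$. The pattern of zeros of $q$ is then locally constant in $\omega$. Let $\mathcal B$ be the compact space of all probability measures on $E\times\Omega$.

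The Ces\`aro limit of the powers of a stochastic matrix $P$ is the projection onto the kernel of $\mathrm{Id}-P$ along its range. The dimension of this kernel is the number of recurrent classes, which depends only on the pattern of zeros. The projection is thus continuous among matrices with a given pattern. It follows that $\bar I(\cdot,\sigma)$ is continuous when $\sigma$ has finite memory, and that $\Lambda$ is upper semi-continuous on $\mathcal B$.

For $\beta\in\mathcal B$ and $u\in U$, let $p(s|\beta,u)$ be the probability of the signal $s$. Let $\beta^{u,s}\in\mathcal B$ be the conditional law of the next pair $(e,\omega)$ given $s$, with $\beta^{u,s}:=\beta$ if $p(s|\beta,u)=0$. For a bounded function $G$ on $\mathcal B$, put
\[
(\mathsf PG)(\beta,u):=\sum_{s\in S}p(s|\beta,u)\,G(\beta^{u,s}).
\]
If $G$ is continuous then so is $\mathsf PG$, because $\beta^{u,s}$ is continuous wherever $p(s|\beta,u)>0$. Playing $u$ and then running an automaton that depends on the first signal is again a finite-memory strategy. Hence
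\begin{equation}\label{submart}
\Lambda(\beta)\le(\mathsf P\Lambda)(\beta,u).
\end{equation}

\smallskip
\noindent\emph{Step 2: a stationary regime.} Choose $N_i\to\infty$ such that $V_{N_i}(\pi)\to\underline V:=\liminf_NV_N(\pi)$. Under an optimal strategy for the horizon $N_i$, let $\beta_j$ be the conditional law of $(e_j,\omega)$ given $s_1,\dots,s_j$. Let $\Pi_i$ be the mean over $j<N_i$ of the laws of $(\beta_j,u_j)$. We may assume that $\Pi_i$ converges weakly to a measure $\Pi$ on $\mathcal B\times U$, with first marginal $\Pi_0$. For continuous $G$ the integral of $\mathsf PG-G$ against $\Pi_i$ telescopes. In the limit we obtain
\begin{equation}\label{statPi}
\int\mathsf PG\,d\Pi=\int G\,d\Pi_0,\qquad\iint\ell(e,u,\omega)\,d\beta(e,\omega)\,d\Pi(\beta,u)=\underline V .
\end{equation}
By \eqref{submart}, $\Lambda(\pi)\le\int\Lambda\,d\Pi_i$. Upper semi-continuity gives $\Lambda(\pi)\le\int\Lambda\,d\Pi_0$. It remains to prove that $\int\Lambda\,d\Pi_0\le\underline V$.

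\smallskip
\noindent\emph{Step 3: a strategy whose long-run cost is determined by the initial point.} We define a Markov chain $Y_j=(\beta_j,z_j)$, where $z_j=(e_j,\omega)$. Draw $\beta_0$ from $\Pi_0$, and then $z_0$ from $\beta_0$. At stage $j$, draw $u_j$ from the conditional law $\Pi(\cdot\,|\beta_j)$ by means of an independent uniform variable $\xi_j$. Then draw $(e_{j+1},s_{j+1})$ from $q$ and set $\beta_{j+1}:=\beta_j^{u_j,s_{j+1}}$. By \eqref{statPi}, $\beta_1$ has law $\Pi_0$. By Bayes' rule, $z_1$ has conditional law $\beta_1$. So the process $(Y_j,u_j)_{j\ge0}$ is stationary.

By Birkhoff's theorem, the mean cost converges almost surely to a shift-invariant random variable $\bar\ell$, and $\mathbb E\bar\ell=\underline V$. Write $\mathbb E[\bar\ell\,|Y_0]=\Gamma(Y_0)$. By invariance and the Markov property, $\Gamma(Y_j)=\mathbb E[\bar\ell\,|Y_0,u_0,\dots,u_{j-1},Y_j]$, and this martingale converges to $\bar\ell$ in $L^1$. But $\mathbb E|\Gamma(Y_j)-\bar\ell|$ does not depend on $j$. Hence $\bar\ell=\Gamma(Y_0)$ almost surely.

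Once $\beta_0$ and the sequence $(\xi_j)$ are fixed, the actions depend only on the signals. By Fubini's theorem, for $\Pi_0$-a.e. $\beta$ there is thus a strategy $\sigma$ with the following property: for $\beta$-a.e. $z$, the mean cost of $\sigma$ started from $z$ converges almost surely to $\Gamma(\beta,z)$. Fix such $\beta$ and $\sigma$. Since $\iint\Gamma(\beta,z)\,d\beta(z)\,d\Pi_0(\beta)=\underline V$, it is enough to show that
\begin{equation}\label{goal}
\Lambda(\beta)\le\int\Gamma(\beta,z)\,d\beta(z).
\end{equation}

\smallskip
\noindent\emph{Step 4: finite memory.} Let $Q_{u,s}(\omega)$ be the matrix whose $(e,e')$ entry is $q(e',s|e,u,\omega)$. For a history $h=(u_0,s_1,\dots,u_{j-1},s_j)$, let $R_h(\omega)\subset E\times E$ be the set of positions of the positive entries of the product $Q_{u_0,s_1}(\omega)\cdots Q_{u_{j-1},s_j}(\omega)$. This relation depends on $\omega$ only through the pattern of zeros of $q$. So there are only finitely many distinct functions $R_h$. Moreover, $R_{hh'}$ is obtained by composing the relations $R_h$ and $R_{h'}$.

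Call $h$ \emph{consistent} if its actions are those that $\sigma$ prescribes for its signals, and let $\mathcal M:=\{R_h:\ h\text{ consistent}\}$. For each $R\in\mathcal M$, choose a consistent history $h_R$ with $R_{h_R}=R$, and let $\sigma_R$ be the continuation of $\sigma$ after $h_R$. Suppose that $(e,e')\in R(\omega)$. Under $\sigma$ started from $z=(e,\omega)$, there is then a positive probability of seeing $h_R$ and being in the state $e'$. By Step 3 it follows that, for $\beta$-a.e. $z=(e,\omega)$,
\[
r_N(z):=\max\big\{|I_N((e',\omega),\sigma_R)-\Gamma(\beta,z)|:\ R\in\mathcal M,\ (e,e')\in R(\omega)\big\}\longrightarrow0 .
\]

We define a strategy $\sigma^N$ that works in blocks of $N$ stages. At the beginning of a block it stores $R=R_h$, where $h$ is the whole past, and during the block it plays $\sigma_R$. For the first block $h$ is empty, so $R\in\mathcal M$. If the block produces the history $h'$, then $h_Rh'$ is consistent and $R_{hh'}=R_{h_Rh'}\in\mathcal M$. Thus $\sigma^N$ is well defined. It has finite memory, since it only needs $R$ and the signals of the current block.

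Start $\sigma^N$ from $z=(e,\omega)$. At the beginning of each block, the current state $e'$ satisfies $(e,e')\in R(\omega)$ almost surely. So the expected mean cost of every block is at most $\Gamma(\beta,z)+r_N(z)$, and the same bound holds for $\bar I(z,\sigma^N)$. Integrating against $\beta$ and letting $N\to\infty$, we obtain \eqref{goal} by dominated convergence.
\end{proof}

Suppose now that $U$ and $\Omega$ are compact and that $q$ and $\ell$ are continuous, with $E$ and $S$ still finite. The limit of $V_N$ exists if $\mu$ has finite support, by \cite{Renault}. It also exists if there are no signals: Remark \ref{discrete} applies to the law of $e_j$ given $\omega$, whose evolution is nonexpansive in the $\ell^1$ norm. The next example shows that the limit can fail when infinitely many actions, infinitely many parameters and signals are all present.

\begin{example}\label{wear}
Let $\delta_j:=10^{-4^j}$, so that $\delta_{j+1}=\delta_j^4$, and let $\omega=\frac12+\sum_{j\ge1}b_j\delta_j$ with independent fair bits $b_j\in\{0,1\}$. A machine is either sound or broken, and it starts sound. The actions are $U=[0,1]\cup\{\text{wait}\}$. Waiting costs $1$ and changes nothing. On a sound machine, the action $u\in[0,1]$ costs $0$ and causes a breakdown with probability $|u-\omega|$. A broken machine stays broken and costs $1$ per stage. Given $\omega$, the signals are independent Bernoulli variables with mean $\omega$, drawn independently of the transitions. We claim that
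\[
\liminf_{N\to\infty}V_N=0,\qquad\limsup_{N\to\infty}V_N\ge\tfrac12 .
\]

First take $N=\delta_j^{-3}$. Wait during $\delta_j^{-5/2}=o(N)$ stages. By Chebyshev's inequality, the signals reveal $b_1,\dots,b_j$ with probability $1-o(1)$. Then play the estimate of $\frac12+\sum_{i\le j}b_i\delta_i$. If it is correct, a breakdown has probability at most $2N\delta_{j+1}=2\delta_j$. So $V_N\to0$ along this sequence.

Next take $N=\delta_j^{-3/2}$, and condition on all the bits except $b_j$. Two equally likely parameters remain, at distance $\delta_j$. By Pinsker's inequality, the corresponding laws of the first $N$ signals are at total variation distance $O(\delta_j\sqrt N)=o(1)$. Up to an error $o(1)$, we may therefore consider a fixed sequence of actions. Put $N':=\delta_j^{-5/4}=o(N)$. If fewer than $N'$ of the actions lie in $[0,1]$, the mean cost is $1-o(1)$. Otherwise, for one of the two parameters, the breakdown probabilities of the first $N'$ such actions add up to at least $N'\delta_j/2\to\infty$. For that parameter the expected mean cost is $1-o(1)$. Hence $V_N\ge\frac12-o(1)$.
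\end{example}

\appendix

\section{Proof of Proposition \ref{relax}: Relaxation on the Half-Line}\label{app.relax}

\begin{proof}
For $z\in Z$ and $\bb,\bb'\in\cA$, set
\[
\Delta(z;\bb,\bb'):=\sup_{N\ge1}\frac1N\sum_{j=0}^{N-1}|\Phi_j^{\bb}z-\Phi_j^{\bb'}z| .
\]
Fix $\eta>0$. We choose ordinary controls $u_0,u_1,\dots$ on $[0,1]$ one after the other, and we put $\bb^i:=(u_0,\dots,u_{i-1},a_i,a_{i+1},\dots)$, so that $\bb^0=\ba$.

Suppose that $\bb^i$ is known. The trajectories of $\bb^i$ and $\bb^{i+1}$ agree up to time $i$, and they use the same control after time $i+1$. Therefore
\[
\Delta(z;\bb^{i+1},\bb^i)\le D_{\tau_{i+1}\ba}\big(\Phi_{i+1}^{\bb^{i+1}}z,\Phi_{i+1}^{\bb^i}z\big).
\]
By Theorem \ref{relaxed} and Lemma \ref{basic}, 4), the right-hand side tends to $0$ as $u_i\to a_i$, for $\nu$-a.e. $z$. It is bounded by the diameter of $X$. So we can choose an ordinary control $u_i$ such that
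\[
d_A(u_i,a_i)\le\eta,\qquad\int\Delta(z;\bb^{i+1},\bb^i)\,d\nu(z)\le2^{-i-1}\eta .
\]
The control $u:=(u_0,u_1,\dots)\in\Uad$ agrees with $\bb^N$ on $[0,N]$, for every $N$. The triangle inequality gives $\Delta(z;u,\ba)\le\sum_i\Delta(z;\bb^{i+1},\bb^i)$, and so $\int\Delta(z;u,\ba)\,d\nu\le\eta$.

By \eqref{metric}, $\dY(\Phi_j^u\nu,\Phi_j^\ba\nu)\le\int|\Phi_j^uz-\Phi_j^\ba z|\,d\nu$. Lemma \ref{basic}, 3) now bounds both quantities in the statement by $\eps/2+2C_{\eps/2}\,\eta$. It suffices to take $\eta$ small.
\end{proof}

\section{Relaxed Controls, Young Measures and a Variational Principle}

\begin{theorem}[{\cite[Chapters IV and VI]{Warga}}]\label{relaxed}
Let $U$ be compact. Identify a relaxed control $a$ on $[0,1]$ with the measure $a(t)(dv)\,dt$ on $[0,1]\times U$. For the weak topology, these controls form a compact metrizable space in which the ordinary controls are dense. If $f$ is continuous and uniformly Lipschitz in $x$, the solution of
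\[
\dot y(t)=\int_Uf(y(t),v,\omega)\,a(t)(dv),\qquad y(0)=x,
\]
depends continuously on $(x,\omega,a)$, uniformly for $t\in[0,1]$.
\end{theorem}

In particular, the set $X$ in {\bf (H)} is also invariant for relaxed controls. The next fact is standard in the theory of Young measures.

\begin{lemma}\label{young}
Let $X'$ and $\Omega'$ be compact metric spaces. Let $\nu_i\to\nu$ weakly, where all these probability measures on $X'\times\Omega'$ have the same second marginal $\mu'$. If $G$ is bounded and Borel, and $G(\cdot,\omega)$ is continuous for $\mu'$-a.e. $\omega$, then $\int G\,d\nu_i\to\int G\,d\nu$.
\end{lemma}

\begin{proof}
Apply Lusin's theorem to the map $\omega\mapsto G(\cdot,\omega)\in C(X')$. For every $\eps>0$ it gives a compact set $\Omega_\eps$ with $\mu'(\Omega_\eps)\ge1-\eps$ such that $G$ is continuous on $X'\times\Omega_\eps$. Extend this restriction to a continuous function $G_\eps$ with the same bound. The integrals of $G$ and $G_\eps$ against any of the measures differ by at most $2\eps\sup|G|$, and $\int G_\eps\,d\nu_i\to\int G_\eps\,d\nu$.
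\end{proof}

Finally, we use the Borwein-Preiss principle in the following form.

\begin{theorem}[{\cite[Chapter 1, Section 4]{CLSW}}]\label{BP}
Let $G$ be a lower semi-continuous function on a Hilbert space, bounded from below and not identically $+\infty$. For every $\eps>0$ there are $y$ and $\xi\in\partial_PG(y)$ such that $G(y)\le\inf G+\eps$ and $\|\xi\|\le\eps$.
\end{theorem}

\end{document}
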